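# Minimax Regret of Open Multi-agent Bandits on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open multi-agent bandit, the best arm moves as heterogeneous agents come and go. Xu (2026) represents agents on a $d$-dimensional manifold. For a Matérn-$\nu$ kernel and a bounded population, that work proves regret $\widetilde O(K^{\nu/(2\nu+d)}T^{1/2+d/(2\nu+d)})$. We determine the minimax regret of this model up to logarithmic factors, for every $\nu>0$, every number of arms $K$, and every sequence of population sizes. We do so both when agents must share an arm and when they may explore in parallel. For a bounded population and $T\ge K$, the rate is
$$\min\Big\{K^{\frac{\nu}{2\nu+d}}\,T^{\frac12+\frac{d}{4\nu+2d}},\ \sqrt K\,T^{\frac12+\frac{d}{4\nu+4d}}\Big\}.$$
Large populations add a second term. For fixed $K$, parallel exploration can reduce this term polynomially if and only if $\nu<d$. These results concern populations that do not react to the learner. Against populations that do, the same algorithm loses at most a factor $K$ in expectation, so it remains optimal for fixed $K$.

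## 1 Introduction

In a multi-agent bandit, several decision-makers pool their observations to find the arm that is best for the group. Xu (2026) studies open systems, in which agents have different rewards and the group changes from round to round. In the manifold model of that paper, each agent has an observed representation, and each arm has a reward function in a reproducing kernel Hilbert space (RKHS). The value of an arm is then linear in an embedding of the population, much as for the context distributions of Kirschner and Krause (2019).

Let $M_t$ be the population size, $N_T=\sum_{t\le T}M_t$, and $\gamma_N$ the maximum information gain. Theorem 5 of Xu (2026) gives regret $\widetilde O\big(\gamma_{N_T}(K\sum_tM_t^2)^{1/2}\big)$. Theorem 6 specializes the analysis to Matérn kernels, where the bound is sublinear only for $\nu>d/2$. Theorem 7 allows agents to pull different arms, but comparing its upper bound with the others cannot show that this freedom helps. No lower bound is given for the manifold model.

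For bounded populations, contextual bandit methods already do better.

- SupKernelUCB (Valko et al., 2013) yields $\widetilde O\big(K^{\frac{\nu}{2\nu+d}}T^{\frac12+\frac d{4\nu+2d}}\big)$.
- SquareCB (Foster and Rakhlin, 2020), combined with online Sobolev regression (Zadorozhnyi et al., 2021), yields $\widetilde O\big(K^{1-\frac d{4\nu+4d}}T^{\frac12+\frac d{4\nu+4d}}\big)$.

The second exponent of $T$ is therefore not new. It also appears, at action dimension zero, in the minimax rate of Hu and Simchi-Levi (2026) for Sobolev reinforcement learning. The $\sqrt{T\gamma_T}$-type lower bounds of Scarlett et al. (2017), Dorn et al. (2026) and Ma and Scarlett (2026) do not apply here, because the learner does not choose the points at which it samples.

A large population resembles a batch (Han et al., 2020; Chan et al., 2021) or a low-variance observation (Jia et al., 2024; He and Gu, 2025). The guarantees in those works are expressed through a linear or eluder dimension, and they do not identify the Matérn rate. This leaves the following question.

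> *What regret does a given population path force, and how much of it can parallel exploration remove?*

**Main Contributions.** We give upper and lower bounds that match up to logarithms, jointly in $K$ and $(M_t)$ (Theorems 1 and 2). Already for one agent, the upper bound improves polynomially on both bounds above when $K=T^a$ with $0<a<d/(2\nu+2d)$.

For fixed $K$, let $M_{(1)}\ge M_{(2)}\ge\cdots$ be the sorted population sizes. The minimax regret is then
$$\widetilde\Theta\Big(N_T^{\frac12+\frac d{4\nu+4d}}+\max_j\, j^{\frac12-\frac{\nu}{2d}}M_{(j)}\Big)\quad\text{with a common arm},\tag{1}$$
$$\widetilde\Theta\Big(N_T^{\frac12+\frac d{4\nu+4d}}+\max_j\, j^{\frac12-\frac{\nu}{d}}M_{(j)}\Big)\quad\text{with parallel exploration}.\tag{2}$$
These rates persist when the population reacts to the past (Theorem 3). We also improve the bound for general kernels (Proposition 5).

Our method builds on the layered elimination of Auer (2002) and Valko et al. (2013). We regularize so heavily that the confidence intervals can fail, and we limit the number of failures by random audits. Random audits go back to apple tasting (Helmbold et al., 2000), and Sayedi et al. (2010) trade mistakes against abstentions in a similar spirit. In the parallel case we also probe arms already known to be bad, because they may be good for a later population. A new lower-bound construction shows that the resulting rate is the right one.

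## 2 Problem Formulation

We use the manifold model of Xu (2026). Let $\mathcal X$ be a smooth, compact, connected $d$-dimensional Riemannian manifold without boundary. Let $(\omega_j,\varphi_j)_{j\ge0}$ be the eigenpairs of $-\Delta_{\mathcal X}$, in increasing order. The Matérn kernel is
$$k(x,x')=a_0\sum_{j\ge0}(a+\omega_j)^{-\nu-d/2}\varphi_j(x)\varphi_j(x'),$$
where $a,\nu>0$ and $a_0$ is chosen so that $\sup_xk(x,x)=1$. Write $\mathcal H$ for its RKHS, $\phi(x)=k(x,\cdot)$, and
$$\alpha=\nu/d.$$

There are $K\ge2$ arms. Arm $i$ has an unknown reward function $f_i:\mathcal X\to[0,1]$ with $\|f_i\|_{\mathcal H}\le S$, where $S$ is known. At round $t$ the learner sees a set $\mathcal M_t$ of $M_t\ge1$ agents and their representations $x_m$. Agent $m$ pulls an arm $a_m(t)$ and receives a reward in $[0,1]$ with mean $f_{a_m(t)}(x_m)$. Rewards are conditionally independent, and all observations are shared.

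A policy is *common* (com) if all agents pull the same arm in each round. A *parallel* (par) policy has no such restriction. We write $\bullet$ for either mode.

The population is *exogenous* if its whole sequence is fixed in advance, though unknown to the learner. By conditioning, this covers Poisson dynamics and every other process independent of the reward noise and the learner's randomness. The population is *reactive* if $\mathcal M_t$ may depend on everything before round $t$.

**Objective.** Put $\psi_t=M_t^{-1}\sum_{m\in\mathcal M_t}\phi(x_m)$. The average value of arm $i$ is $\bar V_t(i)=\langle f_i,\psi_t\rangle$, and its gap is $\Delta_t(i)=\max_j\bar V_t(j)-\bar V_t(i)$. The global dynamic regret is
$$R_T=\sum_{t=1}^T\sum_{m\in\mathcal M_t}\Delta_t(a_m(t)).$$
Constants $c,C>0$ depend only on $\mathcal X$, $k$ and $S$, and may change from line to line.

## 3 Methodology

### 3.1 The Regret Budget

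The algorithm is tuned to the regret that $n$ rounds of size $M$ force. Define
$$\rho(N)=\min\Big\{1,\ (K/N)^{\frac\alpha{2\alpha+1}},\ \sqrt K\,N^{-\frac{2\alpha+1}{4\alpha+4}}\Big\},\qquad h(w)=w^{-\alpha}\min\{1,\sqrt{K/w}\},$$
$$\pi(w,M)=\min\Big\{1,\ K^\alpha h(w),\ \max\Big\{h(w),\ \big((K/M)^\alpha h(w)\big)^{\frac1{3\alpha+1}}\Big\}\Big\},$$
$$Q^{\rm com}(n,M)=\min\Big\{n,\ K\min\{\sqrt n,n/K\}^{(1-\alpha)_+}\Big\},\qquad Q^{\rm par}(n,M)=\max_{w\in[1,n]}w\,\pi(w,M).$$
The budget is
$$B^\bullet(n,M)=n\rho(nM)+Q^\bullet(n,M).$$
It is at least $1$ and nondecreasing in $n$. The first term is the price of noise. The second is the price of committing a whole population before any of its rewards are seen.

### 3.2 Audited Elimination

**Blocks.** Round $t$ has *class* $b$ if $2^b\le M_t<2^{b+1}$. Cut the rounds of each class into consecutive blocks of lengths $1,2,4,\dots$. Each block runs a fresh copy of the procedure below. Fix a block of class $b$ and planned length $n$, and a confidence parameter $\delta\in(0,1)$. Put
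$$M=2^b,\qquad B=B^\bullet(n,M),\qquad \Lambda=6\log(4KnM/\delta).$$

**Levels.** Let $\varepsilon_\ell=2^{-\ell}$, and let $L$ be the number of $\ell\ge1$ with $\varepsilon_\ell>B/n$. Each round starts from $\mathcal S_{t,1}=[K]$. Level $\ell\le L$ predicts a value $\hat V_{t,\ell}(i)$ for each $i\in\mathcal S_{t,\ell}$ and passes on
$$\mathcal S_{t,\ell+1}=\Big\{i\in\mathcal S_{t,\ell}:\hat V_{t,\ell}(i)\ge\max_{j\in\mathcal S_{t,\ell}}\hat V_{t,\ell}(j)-2\varepsilon_\ell\Big\}.$$
From now on we drop $\ell$ from the parameters of a level. Its *capacity* $\kappa$ equals $1$ in the common mode, and is given in Section 3.2.1 for the parallel mode. Set
$$w=\frac B\varepsilon\in[2,n),\qquad s=\frac M\kappa,\qquad p=\frac{w\kappa}{nK},\qquad\theta_0=\min\{1,s\varepsilon^2\},\qquad\theta=\frac{\theta_0}\Lambda.$$
Up to logarithms, the level can afford to be wrong in $w$ rounds.

**Probes.** A *probe* of arm $i$ lets a given number of uniformly chosen agents pull $i$. It records $(\psi_t,Y)$, where $Y$ is their mean reward. Simultaneous probes use disjoint segments of one uniformly random ordering of $\mathcal M_t$.

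**Estimators.** An estimator with *tolerance* $u$ stores records $(z_j,Y_j)$ and forms
$$A=\lambda I+\sum_jz_j\otimes z_j,\qquad\lambda=\frac{\varepsilon^2\max\{1,u\}}{8S^2\theta}.$$
At $z$ it predicts $\langle z,A^{-1}\sum_jY_jz_j\rangle$. It is *sure* at $z$ if $\sigma^2(z):=\langle z,A^{-1}z\rangle\le\theta$.

At each level, every arm has a *main* estimator with tolerance $u_1=pw\theta_0/K$ and a *backup* estimator with tolerance $u_2=w/K$. Let $\mathcal U_t\subseteq\mathcal S_{t,\ell}$ be the arms whose main estimator is unsure at $\psi_t$. The level uses the backup prediction on $\mathcal U_t$ and the main prediction elsewhere.

**Experiments.** After all predictions are made, draw one level (the *owner* of the round) and one of the following three experiments, uniformly and independently. Only the owner collects data.

- **Audit.** Draw an independent random set of at most $\kappa$ arms that contains each arm with probability $p$. This is possible because $pK\le\min\{\kappa,K\}$. Probe those of its members that lie in $\mathcal S_{t,\ell}$, with $s$ agents each. Store the records in their main estimators.
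- **Fill.** Probe the first $\min\{\kappa,|\mathcal U_t|\}$ arms of $\mathcal U_t$, with $s$ agents each. Store each record in both estimators of its arm.
- **Share.** This experiment is described in Section 3.2.1. It does nothing when $\kappa=1$.

The remaining agents pull the first arm of $\mathcal S_{t,L+1}$, and their rewards are discarded. In the common mode they pull the probed arm instead, if there is one. If $L=0$, no experiment is run.

#### 3.2.1 Parallel Exploration

In the parallel mode, $\kappa$ is the largest power of two not exceeding
$$\min\big\{\max\{1,M\varepsilon^2\},\ nK/w\big\}.$$
Note that $\kappa\ge2$ implies $s\ge\varepsilon^{-2}$ and $\theta_0=1$. Put $g=\min\{K,\max\{1,M\varepsilon^3\}\}$, which is an integer smaller than $2\kappa$. Partition $[K]$ into $\lceil K/g\rceil$ fixed groups of at most $g$ arms.

A share is carried out only if $0<|\mathcal U_t|<\kappa$ and some arm of $\mathcal U_t$ has an unsure backup. Take the first such arm. Probe every arm of its group, eliminated or not, with $\varepsilon^{-2}$ agents each, and store the records in their backups. When $g>1$, this uses at most $M\varepsilon$ agents.

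## 4 Theoretical Analyses

### 4.1 Matching Bounds

Let $n_b$ be the number of rounds of class $b$ up to time $T$, and define
$$\mathfrak R^\bullet_T=\max_{b:\,n_b\ge1}\ 2^b\,B^\bullet(n_b,2^b).$$

**Theorem 1.** *For an exogenous population and either mode, Audited Elimination satisfies, with probability at least $1-\delta$,*
$$R_T\le C\,\mathfrak R^\bullet_T\log^6(4KN_T/\delta).$$

The algorithm knows neither $T$ nor the future sizes. The lower bound holds even for policies that know both.

**Theorem 2.** *Fix $K\ge2$ and positive integers $M_1,\dots,M_T$. For every common policy, some exogenous instance with these sizes and Bernoulli rewards has*
$$\mathbb E R_T\ge c\,\mathfrak R_T^{\rm com}.$$
*For every parallel policy, some such instance has*
$$\mathbb ER_T\ge c\,(\log 2K)^{-\alpha-3/2}\,\mathfrak R_T^{\rm par}.$$

Taking $\delta=1/(2N_T)$ shows that the minimax expected regret is $\widetilde\Theta(\mathfrak R_T^\bullet)$ on every path. The analysis of Xu (2026) also covers reactive populations, so we treat them as well.

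**Theorem 3.** *For a reactive population and either mode, Audited Elimination with $\delta=1/2$ satisfies*
$$\mathbb ER_T\le CK\,\mathbb E\big[\mathfrak R_T^\bullet\log^6(8KN_T)\big].$$

**Corollary 4.** *(i) For bounded exogenous populations, the minimax regret is $\widetilde\Theta(T\rho(T))$ in both modes. (ii) For fixed $K$ and any given sizes, it is (1) in the common mode and (2) in the parallel mode, whether the population is exogenous or reactive.*

Thus, for fixed $K$ and bounded populations, regret is sublinear for every $\nu>0$. The excess of the exponent over $1/2$ falls from $d/(2\nu+d)$ in Xu (2026) to $d/(4\nu+4d)$. For linear growth $M_t\asymp t$, the bound falls from $T^{3/2+2d/(2\nu+d)}$ to the optimal $T^{1+d/(2\nu+2d)}$.

**Common versus parallel.** For fixed $K$ and $\nu\ge d$, the second terms of (1) and (2) both equal $\max_tM_t$, so parallel exploration gains at most logarithms. For $\nu<d$, it gains a power of $T$ once the population is large enough. For example, take $\nu=d/2$ and $M_t\equiv T^2$. The two minimax regrets are $\widetilde\Theta(T^{9/4})$ and $\widetilde\Theta(T^2)$.

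With many arms, the exponent $1/(3\alpha+1)$ in $\pi$ can dominate. Take $T=K$, $\nu\le d$ and $M_t\equiv M\le K^{3\alpha+1}$. The optimal regret per pull is then $\Theta(1)$ with a common arm and $\widetilde\Theta(M^{-\nu/(3\nu+d)})$ in parallel.

### 4.2 General Kernels

Let $\gamma_N=\sup_{x_1,\dots,x_N}\frac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big)$.

**Proposition 5.** *Let $k$ be any kernel with $k(x,x)\le1$, and let $\bar\gamma_N\ge\max\{1,\gamma_N\}$ be known and nondecreasing. Run the common mode with $B=K\bar\gamma_{nM}+\sqrt{K\bar\gamma_{nM}\,n/M}$. For an exogenous population, with probability at least $1-\delta$,*
$$R_T\le C\log^6(4KN_T/\delta)\Big(\sqrt{K\bar\gamma_{N_T}N_T}+\sum_{j\le\min\{T,\lceil K\bar\gamma_{N_T}\rceil\}}M_{(j)}\Big).$$

By Cauchy–Schwarz, the right side is $\widetilde O\big((K\bar\gamma_{N_T}\sum_tM_t^2)^{1/2}\big)$. Up to logarithms, this saves at least a factor $\sqrt{\bar\gamma_{N_T}}$ over the bound of Xu (2026) quoted in Section 1. The additive term plays the role of the burn-in in Chan et al. (2021).

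### 4.3 Computational Complexity

The estimators need only the inner products $\langle\psi_t,\psi_{t'}\rangle$ within a block, and each stores at most one record per round. With incremental Cholesky factors, a round costs $O(nM^2)$ kernel evaluations and $O(KLn^2)$ further operations.

## 5 Conclusions

The regret of the manifold model has two parts. One depends on the total number of pulls. The other depends on the largest populations, and only this part can be reduced by parallel exploration.

Two questions remain. We do not know the optimal dependence on $K$ for reactive populations; see Jin (2026) for the corresponding issue in linear bandits. Also, our hard instances replace agents freely, so limits on turnover may allow smaller regret.

## A Appendix

### A.1 Preliminaries

**The rates.** Let $y_N=\min\{(N/K)^{1/(2\alpha+1)},N^{1/(2\alpha+2)}\}$. Then $y_N>1$ if and only if $N>K$. Direct substitution gives
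$$y_N^{2\alpha+1}\max\{K,y_N\}=N,\qquad\rho(N)=\min\{1,\sqrt{Ky_N/N}\}=h(\max\{1,y_N\}).\tag{3}$$
The function $N\rho(N)$ is nondecreasing. Moreover,
$$Q^\bullet(n,M)\le n\rho(n).\tag{4}$$
This is clear for $n\le K$, where $\rho(n)=1$. For $n>K$, (3) gives $n\rho(n)\ge\max\{\sqrt{Kn},Ky_n^{1+\alpha}\}$. Then (4) follows from $\pi(w,M)\le\sqrt{K/w}$ and $y_n^{1+\alpha}\ge\min\{\sqrt n,n/K\}^{(1-\alpha)_+}$.

**Spectral truncation.** The Weyl laws (Hörmander, 1968) state that $\sup_x\sum_{\omega_j\le\omega}\varphi_j(x)^2\le C(1+\omega)^{d/2}$ and $1+\omega_j\asymp(1+j)^{2/d}$. Let $\Pi_D$ project onto the first $D$ eigenfunctions. Summing over dyadic ranges of $\omega$, as in the proof of Theorem 6 of Xu (2026), gives $\|(I-\Pi_D)\phi(x)\|^2\le C_1D^{-2\alpha}$. By convexity the same bound holds for every $\psi_t$.

The Gram matrix $\mathbf G$ of $q$ population embeddings is therefore a sum of two positive semidefinite matrices. One has rank at most $D$ and trace at most $q$. The other has trace at most $C_1qD^{-2\alpha}$. As in Vakili et al. (2021), it follows that
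$$\log\det(I+\mathbf G/\lambda)\le D\log(1+q/\lambda)+C_1qD^{-2\alpha}/\lambda.\tag{5}$$
Within a block, $q\le n$ and $\lambda\ge c/n^2$, so $\log(1+q/\lambda)\le C\Lambda$.

**Probe noise.** A probe of arm $i$ with $s'$ agents returns $Y=\bar V_t(i)+\xi$, where
$$\mathbb Ee^{x\xi}\le e^{x^2/(8s')}\quad\text{for all real }x.\tag{6}$$
To see this, let $b_m$ be the moment generating function of agent $m$'s reward at $x/s'$. Then $\mathbb Ee^{xY}$ is the average of $\prod_{m\in E}b_m$ over subsets $E$ of size $s'$. By Maclaurin's inequality, this is at most $(M_t^{-1}\sum_mb_m)^{s'}$. Now apply Hoeffding's lemma to the reward of a uniformly chosen agent. In particular, $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1/(4s')$.

**Counting opportunities.** Let $O_t$ be an event determined before the random draws of round $t$. Suppose that on $O_t$ an event $H_t\subseteq O_t$ of that round has conditional probability at least $q$. Then $\exp\sum_t(\frac q2\mathbf 1_{O_t}-\mathbf 1_{H_t})$ is a supermartingale, because $1-q(1-e^{-1})\le e^{-q/2}$. Hence, with probability at least $1-e^{-\Lambda}$,
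$$\sum_t\mathbf 1_{O_t}\le\frac2q\Big(\sum_t\mathbf 1_{H_t}+\Lambda\Big).\tag{7}$$
We also have $\mathbb E\sum_t\mathbf 1_{O_t}\le q^{-1}\mathbb E\sum_t\mathbf 1_{H_t}$.

### A.2 Pathwise Bounds on the Estimators

Consider an estimator for a reward function $f$, with records $Y_j=\langle f,z_j\rangle+\xi_j$. Its error at $z$ is $\beta(z)+\eta(z)$, where
$$\beta(z)=-\lambda\langle z,A^{-1}f\rangle,\qquad\eta(z)=\sum_j\langle z,A^{-1}z_j\rangle\xi_j.$$
Call the estimator *biased* at $z$ if it is sure there and $|\beta(z)|>\varepsilon/2$. Call it *noisy* at $z$ if it is sure there and $|\eta(z)|>\varepsilon/2$.

Let $A_j$ be the operator after $j$ records, and put $\sigma_j^2=\langle z_j,A_{j-1}^{-1}z_j\rangle$. For any $\zeta_0\in\mathcal H$ and reals $v_j$, put $\zeta_j=\zeta_{j-1}+v_jz_j$ and $e_j=\langle z_j,A_{j-1}^{-1}\zeta_{j-1}\rangle$. The Sherman–Morrison formula gives the following identity (compare Zhdanov and Kalnishkan, 2013):
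$$\langle\zeta_j,A_j^{-1}\zeta_j\rangle-\langle\zeta_{j-1},A_{j-1}^{-1}\zeta_{j-1}\rangle=\frac{2v_je_j+v_j^2\sigma_j^2-e_j^2}{1+\sigma_j^2}.\tag{8}$$

**Lemma 6.** *Consider estimators of tolerance $u$.*

*(a) If $u\le1$, an estimator is never biased. In all cases, it stores at most $u/\theta$ records at points where it is biased at the time of storing.*

*(b) Let $y\ge u$ satisfy $\varepsilon^2\max\{1,u\}y^{2\alpha}\ge1$. Let $z_1,\dots,z_q$, with $q\le n$, be population embeddings such that, for each $j$, some estimator holding $z_1,\dots,z_{j-1}$ is unsure at $z_j$. Then $q\le C\Lambda^2y/\theta_0$.*

*Proof.* (a) Since $A\succeq\lambda I$, we have $\beta(z)^2\le\lambda S^2\sigma^2(z)$. If $u\le1$, this is at most $\varepsilon^2/8$ wherever the estimator is sure. If $u>1$, sum (8) with $\zeta_0=-\lambda f$ and $v_j=0$. Then $e_j$ is the bias at $z_j$ just before it is stored, and
$$\sum_j\frac{e_j^2}{1+\sigma_j^2}\le\lambda S^2=\frac{\varepsilon^2u}{8\theta}.$$
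Each biased record contributes more than $\varepsilon^2/8$ to the left side.

(b) The hypotheses force $y\ge1$, because $\varepsilon<1$. Deleting records can only increase $\sigma^2$. The Gram matrix of $z_1,\dots,z_q$ therefore satisfies
$$\log\det(I+\mathbf G/\lambda)\ge q\log(1+\theta)\ge q\theta/2.$$
Take $D=\lceil(32C_1S^2)^{1/(2\alpha)}y\rceil\le Cy$. Then $C_1D^{-2\alpha}/\lambda\le\theta/4$, so (5) gives $q\theta/4\le C\Lambda y$. ∎

The next lemma is the reason for the form of the budget.

**Lemma 7.** *At each level, every arm receives at most $C\Lambda^2w\kappa/K$ fill probes, and every group receives at most $C\Lambda^2wg/K$ shares.*

*Proof.* Put $N=nM$. Since the level exists, $1>\varepsilon>B/n\ge\rho(N)$. By (3),
$$y_N>1,\qquad\varepsilon^2\ge\frac{Ky_N}N,\qquad\frac{B^2M}{nK}\ge y_N.\tag{9}$$

*Fills.* If $\kappa>nK/(2w)$, the trivial bound $n$ suffices. Otherwise put $y=w\kappa\theta_0/K$, so that $u_1=wy/(nK)\le y$. A fill probe is made only where the main estimator is unsure. By Lemma 6(b), it is enough to show that $\varepsilon^2\max\{1,u_1\}y^{2\alpha}\ge1$. In the parallel mode we now have $\kappa=\max\{1,M\varepsilon^2\}$, so the following two cases are exhaustive.

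Suppose first that $\kappa\theta_0=M\varepsilon^2$. Then (9) gives $y=BM\varepsilon/K\ge y_N$ and $u_1=B^2M/(nK^2)\ge y_N/K$. By (3),
$$\varepsilon^2\max\{1,u_1\}y^{2\alpha}\ge\frac{Ky_N}N\max\Big\{1,\frac{y_N}K\Big\}y_N^{2\alpha}=1.$$

Suppose next that the mode is common and $\kappa=\theta_0=1$. Then $y=w/K$, $u_1=y^2/n$ and $\varepsilon=B/(Ky)$. Since $Q^{\rm com}\le B<n$, we have $n>K$ and
$$B/K\ge\min\{\sqrt n,n/K\}^{(1-\alpha)_+}\ge1.$$
Thus $1\le y<n/K$, and
$$\varepsilon^2\max\{1,u_1\}y^{2\alpha}=\frac{(B/K)^2y^{2\alpha}}{\min\{y,\sqrt n\}^2}\ge(B/K)^2\min\{y,\sqrt n\}^{2\alpha-2}\ge1.$$

*Shares.* These occur only in the parallel mode, with $\theta_0=1$. We have $1>\varepsilon=B/w\ge\pi(w,M)$, which leaves two possibilities. Either $\varepsilon\ge K^\alpha h(w)$, or both $\varepsilon\ge h(w)$ and $\varepsilon\ge(K/(M\varepsilon^3))^\alpha h(w)$.

In either case $\varepsilon\ge(K/g)^\alpha h(w)$. This is the condition $\varepsilon^2\max\{1,u_2\}y^{2\alpha}\ge1$ for $y=wg/K\ge u_2$. Every backup in a group holds the embeddings of all earlier shares of that group, so Lemma 6(b) applies to them. ∎

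### A.3 Proof of Theorem 1

Fix a block. Say that level $\ell$ *errs* at round $t$ if $|\hat V_{t,\ell}(i)-\bar V_t(i)|>\varepsilon_\ell$ for some $i\in\mathcal S_{t,\ell}$. At a given level, let $n_{\rm err}$ count the erring rounds, $n_{\rm aud}$ the audit probes, $n_{\rm fill}$ the fill probes, and $n_{\rm sh}$ the shares. By Lemma 7,
$$n_{\rm fill}\le C\Lambda^2w\kappa,\qquad n_{\rm sh}\le C\Lambda^2w.\tag{10}$$

**Step 1: regret decomposition.** Suppose no level below $\ell$ errs at round $t$. By induction, $\mathcal S_{t,\ell}$ contains an optimal arm, and all its arms have gap at most $4\varepsilon_{\ell-1}=8\varepsilon_\ell$. The sets are nested, so by considering the first erring level we obtain
$$\Delta_t(i)\le8\varepsilon_\ell+8\sum_{\ell'\le L}\varepsilon_{\ell'}\mathbf 1\{\ell'\text{ errs at }t\}\qquad\text{for all }\ell\le L+1,\ i\in\mathcal S_{t,\ell}.$$

There are fewer than $2nM$ pulls in the block, and $\varepsilon_{L+1}\le B/n$. An audit or fill probe sends at most $2M/\kappa$ agents to an arm of $\mathcal S_{t,\ell}$, counting those who follow it in the common mode. A share with $g=1$ sends at most $M$ agents to such an arm. A share with $g>1$ uses at most $M\varepsilon$ agents, each with gap at most $1$. The regret of the block is therefore at most
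$$16MB+16M\sum_{\ell\le L}\varepsilon\Big(n_{\rm err}+\frac{n_{\rm aud}+n_{\rm fill}}\kappa+n_{\rm sh}\Big).\tag{11}$$

The sizes of the audit sets, divided by $\kappa$, are independent variables in $[0,1]$ with mean $w/n$. A Chernoff bound gives $n_{\rm aud}\le\kappa(2w+\Lambda)$ with probability at least $1-e^{-\Lambda}$.

**Step 2: noise.** For every round, draw in advance its owner, experiment, audit sets, ordering of agents and table of rewards. Let $\mathcal G_\ell$ be generated by all owners, experiments and audit sets, together with the orderings and reward tables of the rounds owned by levels below $\ell$.

Whether an estimator is sure depends only on the embeddings it stores. Hence the probes requested by level $\ell$ are determined by the sets $\mathcal S_{\cdot,\ell}$, the fixed populations, and the owners, experiments and audit sets. They do not depend on the responses that level $\ell$ receives.

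If the sets $\mathcal S_{\cdot,\ell}$ are $\mathcal G_\ell$-measurable, then so are these requests. The responses, and with them the sets $\mathcal S_{\cdot,\ell+1}$, are then $\mathcal G_{\ell+1}$-measurable. By induction this holds at every level.

Given $\mathcal G_\ell$, the errors $\xi_j$ stored by one level-$\ell$ estimator come from distinct rounds owned by $\ell$. They are thus independent, and they satisfy (6) with $s'\ge\theta_0/\varepsilon^2$. The coefficients in $\eta(\psi_t)$ are fixed, and $\sum_j\langle\psi_t,A^{-1}z_j\rangle^2\le\sigma^2(\psi_t)$. When the estimator is sure, $\eta(\psi_t)$ is therefore sub-Gaussian with variance proxy $\varepsilon^2/(4\Lambda)$. With probability at least $1-2nKLe^{-\Lambda/2}$, no prediction used in the block is noisy.

**Step 3: errors.** Without noisy predictions, a level can err only in one of the four situations below. For each, the table gives an event $H_t$, a lower bound $q$ on its conditional probability, and a pathwise bound on how often it occurs. The first and last of these bounds come from Lemma 6(a).

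| Situation $O_t$ | Event $H_t$ | $q$ | Bound on $\sum_t\mathbf 1_{H_t}$ |
|---|---|---|---|
| An arm of $\mathcal S_{t,\ell}\setminus\mathcal U_t$ has a biased main estimator | The first such arm is audited | $p/(3L)$ | $Ku_1/\theta=\Lambda pw$ |
| $\lvert\mathcal U_t\rvert\ge\kappa$ | The level runs a fill | $1/(3L)$ | $n_{\rm fill}/\kappa$ |
| $0<\lvert\mathcal U_t\rvert<\kappa$, and an arm of $\mathcal U_t$ has an unsure backup | The level runs a share | $1/(3L)$ | $n_{\rm sh}$ |
| $0<\lvert\mathcal U_t\rvert<\kappa$, and an arm of $\mathcal U_t$ has a biased backup | The level runs a fill | $1/(3L)$ | $Ku_2/\theta=\Lambda w$ |

In the last row, the fill probes all of $\mathcal U_t$, and $\theta_0=1$ because $\kappa\ge2$. The first situation can arise only if $u_1>1$, and then $pw\ge1$. So (7) and (10) give $n_{\rm err}\le CL\Lambda^2w$ with probability at least $1-4e^{-\Lambda}$.

**Step 4: summation.** Since $\varepsilon w=B$ and $L\le\Lambda$, expression (11) is at most $C\Lambda^4MB$. The failure probability for the block is at most
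$$2nKLe^{-\Lambda/2}+5Le^{-\Lambda}\le7Kn^2e^{-\Lambda/2}\le\frac\delta{4nM}.$$
Summed over all powers of two $n$ and $M$, this is at most $\delta$.

A block of class $b$ that has been opened by time $T$ has $n\le n_b$. Hence $nM\le N_T$ and $MB\le\mathfrak R_T^\bullet$. At most $(1+\log_2N_T)^2$ blocks are opened, which proves the theorem. ∎

### A.4 Proof of Theorem 2

Fix a nonempty class $b$, and put $M=2^b$, $n=n_b$ and $N=nM$. We force regret of order $N\rho(N)$ and of order $MQ^\bullet(n,M)$ separately. Every round uses fresh agents. In rounds that a construction does not use, all agents sit at a point outside the supports of all bumps below. Such rounds reveal nothing and have nonnegative regret.

**Bumps.** We use bump functions, as in Scarlett et al. (2017) and Dorn et al. (2026). In a fixed coordinate cube, place $J$ disjoint balls of radius $\asymp J^{-1/d}$ with centres $x_1,\dots,x_J$. Let $\chi_j$ be rescaled copies of one smooth $[0,1]$-valued function, supported in these balls, with $\chi_j(x_j)=1$.

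Let $F=\sum_jv_j\chi_j$. Because the supports are disjoint, for each integer $q\ge0$ we have
$$\|(a-\Delta_{\mathcal X})^qF\|_{L^2}^2\le C_qJ^{4q/d-1}\sum_jv_j^2.$$
Also $\|F\|_{\mathcal H}^2=a_0^{-1}\sum_j(a+\omega_j)^{\nu+d/2}\langle F,\varphi_j\rangle_{L^2}^2$. Hölder's inequality, between $q=0$ and any $q$ with $2q>\nu+d/2$, gives
$$\|F\|_{\mathcal H}^2\le CJ^{2\alpha}\sum_jv_j^2.\tag{12}$$

Let $\mu=\min\{1/4,S/(3\|1\|_{\mathcal H})\}$. Each reward function below is a constant close to $\mu$ plus bumps whose heights are proportional to a constant $c_0$. By (12), we can fix $c_0$ so small that all these functions have norm at most $S$ and values in $[\mu,1/2]$.

Suppose two instances differ only in one bump of height at most $2\varepsilon$, on arm $i$ at $x_j$. Consider the history up to a fixed time, and let $T_i$ count its pulls of $i$ at $x_j$. The chain rule for relative entropy and Pinsker's inequality bound the distance between the two laws of this history:
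$$\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le C\varepsilon\sqrt{\mathbb E_0T_i}.\tag{13}$$

**First construction.** Take integers $1\le J\le n$ and $u\ge1$, and put $\varepsilon=c_0J^{-\alpha}u^{-1/2}$. From the rounds of the class, form $J$ consecutive stages of $\lfloor n/J\rfloor$ rounds each. In stage $j$ all agents sit at $x_j$. The stage contains $W_j\ge N/(2J)$ pulls.

Arm $K$ has constant value $\mu+\varepsilon$. Every other arm equals $\mu$ plus at most $u$ bumps $2\varepsilon\chi_j$. Such an arm is *free* while it has fewer than $u$ bumps. We choose the bumps stage by stage, using only the law of the policy, so the final instance is exogenous. A bump at $x_j$ does not affect anything before stage $j$.

In stage $j$, let $T_i$ count the pulls of arm $i$. Let $\mathbb P_0$ correspond to adding no bump, and $\mathbb P_i$ to adding a bump to arm $i$. Call $\tau$ *admissible* if $\mathbb E_0T_i\le\tau$ always implies $\mathbb E_iT_i\le\mathbb E_0T_i+W_j/4$. There are three admissible choices.

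1. For every policy, $\tau=c\varepsilon^{-2}$ is admissible, by (13).
2. For a common policy, $\tau=M/4$ is admissible. The two laws agree until $i$ is first pulled in the stage, so $\mathrm{TV}\le\mathbb P_0(T_i>0)\le\mathbb E_0T_i/M$.
3. If $J=n$, then $\tau=\infty$ is admissible. The stage is a single round, so $T_i$ has the same law in both instances.

If some free arm has $\mathbb E_0T_i\le\min\{\tau,W_j/4\}$, give it the bump. Then $\mathbb E_iT_i\le W_j/2$, so the stage has expected regret at least $\varepsilon W_j/2$. Otherwise add no bump. Each free arm then contributes expected regret at least $\varepsilon\min\{\tau,W_j/4\}$.

If at least $(K-1)/2$ arms are free at the end, every stage costs at least $c\varepsilon\min\{N/J,K\tau\}$. If not, at least $u(K-1)/2$ stages received a bump. In both cases,
$$\mathbb ER_T\ge c\,\varepsilon\min\{N,\ KJ\tau,\ KuN/J\}.\tag{14}$$

*The term $N\rho(N)$, in both modes.* Take $J=\min\{n,\lceil y_N\rceil\}$ and $u=\lceil J/K\rceil$. Then $KuN/J\ge N$, and (3) gives $\varepsilon\asymp h(J)\ge c\rho(N)$. If $J=n$, use $\tau=\infty$. Otherwise $J\ge y_N$, and $\tau=c\varepsilon^{-2}$ gives
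$$KJ\tau\ge cJ^{2\alpha+1}\max\{K,J\}\ge cN.$$
So (14) is at least $cN\rho(N)$.

*The term $MQ^{\rm com}$.* Take $u=1$ and $\tau=M/4$. If $n\le K$ or $\alpha\ge1$, then $J=1$ gives $cM\min\{n,K\}$. Otherwise take $J=\lfloor\min\{\sqrt n,n/K\}\rfloor$. Then $KJ\le\min\{n,Kn/J\}$, and (14) gives $cMKJ^{1-\alpha}$. In both cases the bound is at least $cMQ^{\rm com}(n,M)$. This completes the common mode.

**Second construction: the term $MQ^{\rm par}$.** Put $r=\lceil\log_2K\rceil$. If $M<2r$, then (4) gives $MQ^{\rm par}\le2rN\rho(N)$, and the first construction suffices. So assume $M\ge2r$. We split the arms into groups that are competitive one at a time. Learning about a group before its turn will then be expensive.

*Parameters.* Fix $w\in[1,n]$ and write $\pi=\pi(w,M)$. Since $h(w)\le\pi\le\min\{1,K^\alpha h(w)\}$, we can write $\pi=G_0^\alpha h(w)$ with $1\le G_0\le\min\{K,w\}$. If $G_0>1$, the definition of $\pi$ gives $\pi^{3\alpha+1}\le(K/M)^\alpha h(w)$, that is,
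$$M\pi^3\le K/G_0.\tag{15}$$
Set
$$G=\max\{1,\lfloor G_0/2\rfloor\},\qquad g=\lfloor K/G\rfloor,\qquad J=\lfloor w/G\rfloor,\qquad u=\lceil2J/g\rceil.$$
Then $G_0/4\le G\le G_0$, $g\ge\max\{2,K/(2G)\}$, $w/2\le JG\le n$ and $u\le5\max\{1,w/K\}$. Consequently $J^{-\alpha}u^{-1/2}\ge c\pi$. Put
$$\Delta=\frac{c_0}8r^{-\alpha-3/2},\qquad\varepsilon=\Delta\pi.$$

*The instance.* In a second, disjoint cube, place $2r$ bumps $\chi'_1,\dots,\chi'_{2r}$, which we call gates. Choose distinct $r$-element sets $E_1,\dots,E_G\subseteq[2r]$. This is possible because $\binom{2r}r\ge2^r\ge K$.

Form $G$ disjoint groups of $g$ arms. An arm of group $e$ equals $\mu+8r\Delta\sum_{l\in E_e}\chi'_l$ plus at most $u$ bumps $\varepsilon\chi_j$. Leftover arms equal $\mu$. By (12), the gate part and the bump part each have norm at most $Cc_0$.

Use $J$ consecutive stages of $G$ rounds each. In round $e$ of stage $j$, put $\lfloor M_t/(2r)\rfloor\ge M_t/(4r)$ agents at the centre of each gate in $E_e$. Put the others, at least half of the population, at $x_j$.

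An arm outside group $e$ lacks one of the occupied gates, so its gap in this round is at least $2\Delta-\varepsilon\ge\Delta$. If exactly one arm of group $e$ has a bump at $x_j$, every other arm has gap at least $\varepsilon/2$.

*One stage.* Each group receives at most one bump per stage. So at stage $j$, at most $(J-1)/u<g/2$ of its arms are not free. The number $g'$ of its free arms satisfies $g'>g/2$, and hence $g'\ge2$.

Independently for each group, add no bump with probability $1/2$, and otherwise add a bump at $x_j$ to a uniformly chosen free arm. Fix a group $e$ and condition on the draws for the other groups. For a free arm $i$ of group $e$, let $T_i$ count its pulls in rounds $1,\dots,e-1$ of the stage. Let $X_i$ be the fraction of agents that pull it in round $e$. By (13), Jensen's inequality and $\sum_iX_i\le1$,
$$\frac1{g'}\sum_i\mathbb E_iX_i\le\frac12+C\varepsilon\Big(\frac1{g'}\sum_i\mathbb E_0T_i\Big)^{1/2}.$$

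If the left side is at most $3/4$, round $e$ has expected regret at least $\varepsilon M/16$. Otherwise $G>1$ and $\sum_i\mathbb E_0T_i\ge cg/\varepsilon^2$. By (15), the early pulls of group $e$ then have expected regret at least
$$\frac{c\Delta g}{\varepsilon^2}=\frac{cg}{\Delta\pi^2}\ge cM\pi\ge c\varepsilon M.$$

Now sum over the groups. Each pull is counted at most twice, once for its round and once for the group of its arm. So the stage has expected regret at least $cG\varepsilon M$, averaged over the draws. Fix a draw that attains this bound and proceed to the next stage.

The total is at least $cJG\varepsilon M\ge c\Delta Mw\pi(w,M)$. Maximizing over $w$ completes the proof. ∎

### A.5 Proof of Theorem 3

Condition on the history at the opening of a block. Lemmas 6 and 7 and the bound (11) hold pathwise. The expected audit count and the expected counts of Step 3 are bounded as before. Only Step 2 used exogeneity, so it remains to count the rounds with noisy predictions.

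Fix an estimator. Let $W$ be the number of records it stores while noisy, and let $\Gamma=\sum_j\log(1+\sigma_j^2)$ be its final log-determinant. Sum (8) with $\zeta_0=0$ and $v_j=\xi_j$, and take expectations. Here $e_j$ is the noise part of the prediction at $z_j$, and the terms $v_je_j/(1+\sigma_j^2)$ have mean zero.

By (6), audit and fill records have conditional variance at most $1/(4s)$. Share records have conditional variance at most $\varepsilon^2/4$. Since $\sigma^2/(1+\sigma^2)\le\min\{1,\log(1+\sigma^2)\}$, we obtain
$$\mathbb EW\le\frac{2\,\mathbb E\Gamma}{s\varepsilon^2}+2\,\mathbb En_{\rm sh}.\tag{16}$$
The last term is absent for a main estimator.

Put $N=nM$. By (9), $pws\varepsilon^2=B^2M/(nK)\ge y_N$. Since $u_2\ge u_1$, both kinds of estimator satisfy
$$\lambda\ge\frac\Lambda{8S^2}\max\Big\{\frac1s,\frac{\varepsilon^2pw}K\Big\}\ge\frac{c\Lambda\max\{K,y_N\}}{Ks}.$$
By Lemma 7, together with $pn=w\kappa/K$ and (when shares occur) $g<2\kappa$, the expected number of records is at most $C\Lambda^2w\kappa/K\le C\Lambda^2N/(Ks)$. Now (5) with $D=\lceil y_N\rceil$, combined with (3), gives
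$$\mathbb E\Gamma\le C\Lambda y_N\le C\Lambda pws\varepsilon^2.$$
Thus (16) yields $\mathbb EW\le C\Lambda pw$ for a main estimator and $\mathbb EW\le C\Lambda^2w$ for a backup.

Add two rows to the table of Step 3, by replacing "biased" with "noisy" in its first and last rows. The six rows cover every error. Summing over the $K$ arms and using the expectation form of (7) gives $\mathbb En_{\rm err}\le CKL\Lambda^2w$. By (11), the block has conditional expected regret at most $CK\Lambda^4MB$. Sum over the opened blocks as in Step 4. ∎

### A.6 Proof of Corollary 4

(i) If $M_t\le\bar M$, some class contains at least $T/(1+\log_2\bar M)$ rounds. Together with (4), this gives $\mathfrak R^\bullet_T\asymp T\rho(T)$, with constants depending on $\bar M$.

(ii) For fixed $K$,
$$N\rho(N)\asymp N^{\frac12+\frac1{4\alpha+4}},\qquad Q^{\rm com}\asymp n^{(1-\alpha)_+/2},\qquad Q^{\rm par}\asymp n^{(1/2-\alpha)_+}.$$
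There are at most $H=1+\log_2N_T$ classes, so one of them contains at least $N_T/H$ pulls. This gives the first term of (1) and (2).

For the second term, note that $2^b\le M_{(n_b)}$. Conversely, among the $j$ largest rounds, at least $j/H$ lie in one class, and that class has $2^b\ge M_{(j)}/2$. So for $x\ge0$, the quantities $\max_b2^bn_b^x$ and $\max_jj^xM_{(j)}$ agree up to a factor $2H^x$. For $x<0$, the latter equals $M_{(1)}$, which is its value at $x=0$.

Both parts now follow from Theorems 1–3. ∎

### A.7 Proof of Proposition 5

In the proof of Theorem 1, the bound for one block uses the kernel and the budget only through $B\ge1$ and Lemma 7. There are no shares in the common mode, so only the fill count needs a new proof.

Write $\bar\gamma=\bar\gamma_{nM}$. We have $\lambda\ge1/(8S^2M)$ and $M\psi_t\otimes\psi_t\preceq\sum_{m\in\mathcal M_t}\phi(x_m)\otimes\phi(x_m)$. The block contains fewer than $2nM$ pulls. As in Lemma 6(b), if an arm receives $q$ fill probes, then
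$$q\theta/2\le\log\det(I+\mathbf G/\lambda)\le2\max\{1,8S^2\}\,\gamma_{2nM}\le C\bar\gamma.$$
The last step uses $\gamma_{2N}\le2\gamma_N$, which is Fischer's determinant inequality. Moreover,
$$w\theta_0=\min\{w,BM\varepsilon\}\ge\min\{B,B^2M/n\}\ge K\bar\gamma.$$
Hence $q\le C\Lambda w/K$, as required.

The regret of a block is also trivially at most $2nM$. It is therefore at most
$$C\Lambda^4M\min\{n,B\}\le C\Lambda^4\Big(\sqrt{K\bar\gamma nM}+M\min\{n,K\bar\gamma\}\Big).$$
For an opened block, $nM\le N_T$ and $M\le M_{(n)}$. Summing over blocks as in Step 4 proves the claim. ∎
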